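\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionW}{Assumption W}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Rates for Greedy Conditioning of Mat\'ern Fields\\ without a Bounded Conditioning Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winkle, Steinwart and Haasdonk proved convergence rates for greedy conditioning of Gaussian random variables, assuming that the conditional expectation is a bounded operator applied to the observation. We ask what remains true without this hypothesis, and answer the question for a Mat\'ern field of Sobolev order $s$ observed on an arbitrary compact set. A covariance error $\eps$ in the observation causes a conditional covariance error of worst-case order $\eps$ if $s\le 1$, $\eps^{(3-2s)/(2s-1)}$ if $1<s<3/2$, $1/\log(1/\eps)$ if $s=3/2$, and $1$ if $s>3/2$. From this we obtain the exact worst-case rate of the weak $P$-greedy algorithm for every dimension and smoothness. For the exponential covariance the rate is $1/n$ on the line and $1/\log n$ in the plane, while in three dimensions convergence can be arbitrarily slow. The main tool is an exact chain rule for the fractional Laplacian $(-\Delta)^s$ with $1<s<2$.
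\end{abstract}

\section{Introduction}

A Gaussian field is often observed on one part of its domain and predicted on another. Kriging from a survey region or from a few transects is the standard instance \cite{Stein}. The field and the observation are then Gaussian random variables $X$ and $Y$ in Banach spaces $E$ and $F$, and a computation can use only finitely many linear measurements of $Y$. The resulting conditional covariances converge under very general conditions \cite{Steinwart}.

Rates for this convergence were obtained by Winkle, Steinwart and Haasdonk \cite{WSH}. Let $Y_n$ be the conditional expectation of $Y$ given $n$ measurements, and put
\[
p_n:=\|\cov(Y)-\cov(Y_n)\|,\qquad e_n:=\|\cov(X|Y)-\cov(X|Y_n)\|.
\]
Their \emph{Assumption M} asks for a bounded linear operator $M:F\to E$ with $MY=\mathbb E(X|Y)$, and it yields
\begin{equation}\label{eq:WSH}
e_n\le \|M\|^2\,p_n .
\end{equation}
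The decay of $p_n$ under the $P$-greedy algorithm is well understood \cite{DPW,SH,NPU}, so \eqref{eq:WSH} gives a rate for $e_n$. The model case in \cite{WSH} is Brownian motion on $[0,1]$ observed on $[1/2,1]$, where the rate is $1/n$. The sequel \cite{WSH2} passes from covariances to realizations.

Less is known about the hypothesis itself. LaGatta \cite{LaGatta} related it to the continuity of disintegrations. Winkle \cite{Winkle} revisits a contraction property asserted there and studies $L^2$ bounds for observations on subgroups. For a field observed on a finite set, $\|M\|$ is the Lebesgue constant of kernel interpolation. It is at most one for the exponential kernel on the line \cite{SZH}, and it is bounded for suitable Sobolev kernels at quasi-uniform points \cite{HNW}. These results do not estimate $e_n$ when $M$ fails to exist.

We therefore ask: \emph{how fast does greedy conditioning converge if nothing is assumed about the set on which the field is observed?} We answer this for the Mat\'ern fields, whose native spaces are the Sobolev spaces $H^s(\R^d)$. Uniformly over all compact observation sets, we replace \eqref{eq:WSH} by
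\begin{equation}\label{eq:omega}
e_n\le C\,\omega(p_n),\qquad
\omega(\eps):=\begin{cases}
\eps, & s\le 1,\\
\eps^{(3-2s)/(2s-1)}, & 1<s<3/2,\\
1/\log(2+1/\eps), & s=3/2,\\
1, & s>3/2.
\end{cases}
\end{equation}
In each case the weak $P$-greedy algorithm attains this bound; see Theorems \ref{thm:transfer} and \ref{thm:greedy}. In particular, additional smoothness speeds up the decay of $p_n$ but eventually destroys every guarantee for $e_n$.

To prove \eqref{eq:omega} we replace the kriging weights by $\ell^1$-penalized weights, a problem considered by Girosi \cite{Girosi}, and test the optimality condition with a nonlinear function of the residual. For $s\le1$ such tests are governed by the Stroock--Varopoulos inequality \cite{Varopoulos}, which rests on a Markov property that is lost for $s>1$. Our substitute is the identity in Lemma \ref{lem:chain}. It is a fractional counterpart of the integration by parts used for fourth-order operators, compare \cite{LM}, and we know of no earlier occurrence of it. The lower bounds use double layers, an idea familiar from the theory of spectral synthesis \cite{Schwartz,AH}.

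Section \ref{sec:prelim} fixes the setting and Section \ref{sec:main} states the results, which are illustrated in Section \ref{sec:examples}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:additional} gives two further applications of them.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge1$, $\nu>0$ and $s:=\nu+d/2$. Functions are real-valued and the Fourier transform is unitary. We equip $H^s:=H^s(\R^d)$ with the scalar product
\[
\langle f,g\rangle:=\int_{\R^d}(1+|\xi|^2)^s\,\hat f(\xi)\overline{\hat g(\xi)}\dd\xi
\]
and write $\|f\|$ for its norm. The reproducing kernel is $k(t-t')$, where $k(t)$ is a positive multiple of the Mat\'ern function $|t|^\nu K_\nu(|t|)$. We set $k_t:=k(\cdot-t)$. We use two standard properties of $k$, see \cite{Stein}. Away from the origin it is smooth, and each derivative is $O(e^{-|t|/2})$ at infinity. Moreover,
\begin{equation}\label{eq:holder}
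\|k_t-k_{t'}\|\le C|t-t'|^{\nu'}\qquad\text{if } 0<\nu'\le\nu \text{ and } \nu'<1 .
\end{equation}

\begin{assumptionW}
The set $T\subset\R^d$ is compact with non-empty interior, and $X$ is a centered Gaussian random variable in $E:=C(T)$ with covariance function $k(t-t')$. A \emph{window} is a non-empty closed set $S\subseteq T$. The observation is $Y:=X|_S$, with values in $F:=C(S)$.
\end{assumptionW}

Constants $c,C>0$, including those implied by $\asymp$, may depend on $d$, $\nu$, $T$ and on the parameter $\gamma$ below. They never depend on the window, the measurements or $n$.

\subsection{Conditioning and Orthogonal Projections}

Let $\Pi_S$ be the orthogonal projection of $H^s$ onto $H(S):=\overline{\operatorname{span}}\{k_t: t\in S\}$. Then $\Pi_Sf$ is the unique function of least norm that agrees with $f$ on $S$. In the notation of \cite{WSH}, the abstract Wiener space of $Y$ is $W_Y=H^s|_S$ with $\|f|_S\|_{W_Y}=\|\Pi_Sf\|$, and the conditioning operator on it is
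\[
M_W(f|_S)=(\Pi_Sf)|_T .
\]
Since $W_Y$ is dense in $F$, Assumption M holds if $M_W$ is bounded for the norms of $F$ and $E$ \cite[Lemma 3.4]{WSH}. Conversely, every $M$ as in Assumption M extends $M_W$, because $M\,\mathbb E(gY)=\mathbb E(gX)$ for all square integrable $\sigma(Y)$-measurable $g$.

A measurement $f'\in F'$ is a signed measure on $S$, and it is represented in $H^s$ by $k*f'\in H(S)$. Given $f_0',\dots,f_{n-1}'$, let $\Pi_n$ be the orthogonal projection onto the span of the $k*f_j'$. Gaussian conditioning is orthogonal projection \cite[Theorems 3.1 and 3.6]{WSH}, and the norm of a covariance operator on a space of continuous functions is the largest pointwise variance. Hence
\begin{equation}\label{eq:errors}
p_n=\max_{t\in S}\|(I-\Pi_n)k_t\|^2,\qquad e_n=\max_{t\in T}\|(\Pi_S-\Pi_n)k_t\|^2 .
\end{equation}
In particular $p_n\le e_n\le k(0)$.

\subsection{$P$-Greedy}

Let $\gamma\in(0,1]$. As in \cite{WSH}, a sequence $(f_n')_{n\ge0}$ in the unit ball $B_{F'}$ is \emph{weak $P$-greedy} if
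\[
\|(I-\Pi_n)(k*f_n')\|\ge\gamma\sqrt{p_n}\qquad\text{for all } n\ge0 .
\]
By \eqref{eq:errors}, such a sequence can always be chosen to consist of point evaluations $\delta_x$.

DeVore, Petrova and Wojtaszczyk \cite[Corollary 3.3]{DPW} proved the following. If a compact subset of the unit ball of a Hilbert space has Kolmogorov widths at most $C_0n^{-\alpha}$, then its weak greedy errors are at most $C(C_0,\alpha,\gamma)n^{-\alpha}$. We apply this, after scaling, to $\{k*f':f'\in B_{F'}\}$. To bound the widths, take $\chi\in C_c^\infty$ with $\chi=1$ on $T$ and expand $\chi f$ in a Fourier series on a large cube. By Cauchy--Schwarz, the frequencies beyond $N$ contribute at most $CN^{-\nu}\|f\|$ in the supremum norm. Thus all $k_t$, $t\in T$, lie within $CN^{-\nu}$ of one space of dimension $O(N^d)$, and so do all $k*f'$ with $f'\in B_{F'}$. Every weak $P$-greedy sequence therefore satisfies
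\begin{equation}\label{eq:pn}
p_n\le Cn^{-2\nu/d},\qquad n\ge1 .
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the form of Assumption M that survives on every window.

\begin{theorem}\label{thm:modulus}
Let Assumption W hold. For every window and every $w\in W_Y$ with $0<\|w\|_{W_Y}\le1$ we have
\[
\|M_Ww\|_E^2\le C\,\omega\bigl(\|w\|_F^2\bigr),
\]
with $\omega$ as in \eqref{eq:omega}. For $s\le 1$ one can take $C=1$.
\end{theorem}

The case $s\le1$ is the classical maximum principle, and the case $s>3/2$ is trivial. The content lies in the other two. For $1<s<3/2$ the theorem reads
\[
\|M_Ww\|_E\le C\,\|w\|_F^{\theta}\,\|w\|_{W_Y}^{1-\theta},\qquad \theta:=\frac{3-2s}{2s-1},
\]
whereas Assumption M corresponds to $\theta=1$. The value $3/2$ is also the known threshold below which $f\mapsto|f|$ is bounded on $H^s$ \cite{BM,MN}. We do not use that result, and our estimate includes the endpoint $s=3/2$, at which it fails.

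Theorem \ref{thm:modulus} gives the following replacement for \cite[Theorem 3.7]{WSH}.

\begin{theorem}\label{thm:transfer}
Let Assumption W hold. For every window and all measurements $f_0',\dots,f'_{n-1}\in F'$ we have
\[
\|\cov(X|Y)-\cov(X|Y_n)\|_{E'\to E}\le C\,\omega\bigl(\|\cov(Y)-\cov(Y_n)\|_{F'\to F}\bigr),
\]
where $\omega(0):=0$.
\end{theorem}

Together with \eqref{eq:pn} this bounds the error of greedy conditioning. The next theorem shows that the bound has the correct order.

\begin{theorem}\label{thm:greedy}
Let Assumption W hold and let $\gamma\in(0,1)$. Denote by $e_n^*$ the supremum of $\|\cov(X|Y)-\cov(X|Y_n)\|_{E'\to E}$ over all windows and all weak $P$-greedy sequences. Then for $n\ge2$
\[
e_n^*\asymp r_n:=\begin{cases}
n^{-2\min\{\nu,\,1-\nu\}}, & d=1,\ \nu<1,\\
n^{-\nu(1-2\nu)/(1+2\nu)}, & d=2,\ \nu<1/2,\\
1/\log n, & (d,\nu)=(1,1)\text{ or }(2,1/2),\\
1, & \text{otherwise.}
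\end{cases}
\]
The upper bound also holds for $\gamma=1$. Except possibly in the second case, the lower bound holds for every $\gamma\in(0,1]$, even if only point evaluations are admitted.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Under Assumption W the following statements hold.
\begin{enumerate}[label=\roman*)]
\item For every $\eps\in(0,1]$ there are a window and finitely many measurements with $p_n\le\eps$ and $e_n\ge c\,\omega(\eps)$. Hence $\omega$ is optimal in Theorems \ref{thm:modulus} and \ref{thm:transfer}.
\item If $s>1$, there is a window on which Assumption M fails.
\end{enumerate}
\end{corollary}

On each fixed window we have $e_n\to0$, since \eqref{eq:pn} forces $\Pi_n\to\Pi_S$ strongly. The extremal windows in Theorem \ref{thm:greedy} depend on $n$, but fixing the window does not lead to any better rate.

\begin{theorem}\label{thm:single}
Let Assumption W hold, let $\gamma\in(0,1]$, and exclude the case $d=2$, $\nu<1/2$. Let $b_n>0$ with $b_n/r_n\to0$. Then there is one window on which every weak $P$-greedy sequence of point evaluations satisfies
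\[
\limsup_{n\to\infty}\ e_n/b_n=\infty .
\]
In particular, for $s>3/2$ greedy conditioning can converge arbitrarily slowly.
\end{theorem}

\begin{remark}\label{rem:gap}
Two points are left open. For $d=2$ and $\nu<1/2$ our extremal sequence needs $\gamma<1$ and measurements supported on two points. If $\gamma=1$, or if only point evaluations are admitted, we prove only that the worst-case error lies between $cn^{-\min\{\nu,1/2-\nu\}}$ and $Cr_n$. Also, the upper bounds use the Mat\'ern scalar product itself, and we make no claim for kernels whose native norm is merely equivalent to it.
\end{remark}

\section{Examples}\label{sec:examples}

On the line, the mechanism behind $\omega$ is already visible for two observation points.

\begin{example}
Let $T=[-1,1]$, $\nu>1/2$ and $S=\{-\lambda,\lambda\}$ with small $\lambda>0$, and measure only the mean $f_0'=(\delta_\lambda+\delta_{-\lambda})/2$. The range of $\Pi_S-\Pi_1$ is spanned by $g:=k_\lambda-k_{-\lambda}$, so \eqref{eq:errors} gives
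\[
p_1=\tfrac14\|g\|^2,\qquad e_1=\|g\|_{C(T)}^2/\|g\|^2 .
\]
Since $k$ is continuously differentiable, $\|g\|_{C(T)}\asymp\lambda$. Moreover $\|g\|^2=2k(0)-2k(2\lambda)$ is of order $\lambda^{2\nu}$, $\lambda^2\log(1/\lambda)$ or $\lambda^2$ according as $\nu<1$, $\nu=1$ or $\nu>1$. In all three cases $e_1\asymp\omega(p_1)$. The unmeasured difference is small, but it carries information on the slope of $X$ and hence on distant values. A greedy rule sees only its size.
\end{example}

Next we keep the covariance function fixed and vary the dimension.

\begin{example}\label{ex:exp}
For $\nu=1/2$ the covariance is a multiple of $e^{-|t-t'|}$ and $s=(d+1)/2$. In every dimension the greedy algorithm achieves $p_n\le Cn^{-1/d}$. For every $\gamma\in(0,1]$, however,
\[
e_n^*\asymp \frac1n\quad(d=1),\qquad e_n^*\asymp\frac1{\log n}\quad(d=2),\qquad e_n^*\asymp1\quad(d\ge3).
\]
In the plane, the proof gives an extremal window consisting of a square and two parallel segments whose distance is a power of $1/n$.
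\end{example}

\begin{example}
On the line the exponent $2\min\{\nu,1-\nu\}$ is largest at $\nu=1/2$. Thus no Mat\'ern field improves, on all windows, on the rate $1/n$ of the Brownian example in \cite{WSH}. In the plane and for $\gamma<1$, the best exponent is $3/2-\sqrt2\approx0.086$, attained at $\nu=(\sqrt2-1)/2$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first prove the chain rule, then the upper bounds, and finally the lower bounds.

For the first two lemmas let $1<s<2$ and $\sigma:=2s-2$. We put
\[
\cE(f,g):=\int_{\R^d}|\xi|^{2s}\hat f\,\overline{\hat g}\dd\xi,\qquad \dd\pi(y,h):=|h|^{-d-2s}\dd y\dd h,
\]
and, for $y,h\in\R^d$,
\[
f_h(y):=f(y+h),\qquad \ell_hf(y):=f(y)+h\cdot\nabla f(y),\qquad R_hf:=f_h-\ell_hf .
\]
Let $g:\R\to\R$ satisfy $|g(\tau)|\le C\min\{\tau^2,\tau^4\}$. Polar coordinates give, for $z\in\R^d$,
\begin{equation}\label{eq:polar}
\int_{\R^d}g(h\cdot z)\,|h|^{-d-2s}\dd h=c_*|z|^{2s}\int_\R g(\tau)\,|\tau|^{-1-2s}\dd\tau
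\end{equation}
with $c_*=c_*(d,s)>0$. Taking $g(\tau)=|e^{i\tau}-1-i\tau|^2$ and using Plancherel's theorem, we find $c_0>0$ with
\begin{equation}\label{eq:taylornorm}
\int|R_hf|^2\dd\pi=c_0\,\cE(f,f),\qquad f\in H^1(\R^d),
\end{equation}
where both sides may be infinite. Since $2s>d$, the Sobolev embedding $H^{s-1}\subset L^{2s}$ holds, and so
\begin{equation}\label{eq:sobolev}
\|\nabla f\|_{L^{2s}}\le C\|f\| .
\end{equation}
Finally, $\Lambda$ denotes the fractional Laplacian on the real line with symbol $|\xi|^\sigma$, that is,
\[
\Lambda m(x)=c_\sigma\int_0^\infty\bigl(2m(x)-m(x+\tau)-m(x-\tau)\bigr)\tau^{-1-\sigma}\dd\tau,\qquad c_\sigma>0 .
\]

\begin{lemma}\label{lem:comp}
Let $\psi\in C^1(\R)$ with $\psi(0)=0$, and let $\psi'$ be bounded and Lipschitz. Put
\[
\rho_\psi(x):=\int_\R|\psi(x+\tau)-\psi(x)-\tau\psi'(x)|^2\,|\tau|^{-1-2s}\dd\tau .
\]
Then, with $C$ independent of $\psi$, all $f\in H^s$ satisfy
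\[
\cE(\psi\circ f,\psi\circ f)\le C\int|\psi(f_h)-\psi(\ell_hf)|^2\dd\pi+C\int_{\R^d}|\nabla f|^{2s}\rho_\psi(f)\dd y .
\]
In particular, $f\mapsto\psi\circ f$ maps bounded subsets of $H^s$ to bounded subsets of $H^s$.
\end{lemma}

\begin{proof}
We have $\psi\circ f\in H^1$, and with $\tau=h\cdot\nabla f$,
\[
R_h(\psi\circ f)=\bigl[\psi(f_h)-\psi(\ell_hf)\bigr]+\bigl[\psi(f+\tau)-\psi(f)-\tau\psi'(f)\bigr].
\]
The inequality follows from \eqref{eq:taylornorm}, with \eqref{eq:polar} applied to the square of the second bracket. The last assertion follows from \eqref{eq:taylornorm} and \eqref{eq:sobolev}, because $\psi$ is Lipschitz and $\rho_\psi$ is bounded.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $m:\R\to[0,\infty)$ be smooth with $m,m',m''$ bounded. Put $\varphi(x):=\int_0^xm$, $\Phi(x):=\int_0^x\varphi$ and
\[
D(x,x'):=\Phi(x)-\Phi(x')-\varphi(x')(x-x')\ge0 .
\]
There are $c_1,c_2>0$, depending only on $d$ and $s$, such that for $f\in C_c^\infty(\R^d)$
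\begin{equation}\label{eq:chain}
\cE(f,\varphi\circ f)=c_1\int D(\ell_hf,f_h)\dd\pi+c_2\int_{\R^d}|\nabla f|^{2s}\,(\Lambda m)(f)\dd y .
\end{equation}
For every $f\in H^s$, \eqref{eq:chain} holds with $\ge$ in place of $=$.
\end{lemma}

\begin{proof}
Let $f\in C_c^\infty$ and $g:=\varphi\circ f$. Since $\int\Phi(f_h)\dd y=\int\Phi(f)\dd y$, we have
\[
I(h):=\int D(\ell_hf,f_h)\dd y=\int\bigl[\Phi(f+h\cdot\nabla f)-\Phi(f)\bigr]\dd y+\int g_h\,R_hf\dd y .
\]
Define the even functions
\begin{align*}
A_x(\tau)&:=\tfrac12\Phi(x+\tau)+\tfrac12\Phi(x-\tau)-\Phi(x)-\tfrac12m(x)\tau^2,\\
B(\tau)&:=\tfrac12\tau^2+1-\cos\tau-\tau\sin\tau=\tfrac12|e^{i\tau}-1-i\tau|^2 .
\end{align*}
We have $m(f)(h\cdot\nabla f)^2=(h\cdot\nabla f)(h\cdot\nabla g)$. Moreover, with $\tau=h\cdot\xi$, the bilinear form $\int g_hR_hf\dd y$ has the Fourier multiplier $1-(1+i\tau)e^{-i\tau}$, whose even part is $1-\cos\tau-\tau\sin\tau$. Consequently
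\begin{equation}\label{eq:sym}
\frac{I(h)+I(-h)}2=\int A_{f(y)}\bigl(h\cdot\nabla f(y)\bigr)\dd y+\int B(h\cdot\xi)\,\hat f\,\overline{\hat g}\dd\xi .
\end{equation}
Uniformly in $x$, both $A_x$ and $B$ are $O(\min\{\tau^2,\tau^4\})$, and $A_x'$ is $O(\min\{|\tau|,|\tau|^3\})$. We may thus integrate \eqref{eq:sym} against $|h|^{-d-2s}\dd h$ and use Fubini's theorem and \eqref{eq:polar}. The last term becomes a positive multiple of $\cE(f,g)$. For the other term, note that $A_x''(\tau)=\frac12m(x+\tau)+\frac12m(x-\tau)-m(x)$. Two integrations by parts, whose boundary terms vanish since $1<s<2$, give
\[
\int_0^\infty A_x(\tau)\tau^{-1-2s}\dd\tau=\frac1{2s(2s-1)}\int_0^\infty A_x''(\tau)\tau^{-1-\sigma}\dd\tau=-\frac{\Lambda m(x)}{4s(2s-1)c_\sigma}.
\]
Rearranging proves \eqref{eq:chain}.

For $f\in H^s$ choose $f^{(j)}\in C_c^\infty$ with $f^{(j)}\to f$ in $H^s$ and $\nabla f^{(j)}\to\nabla f$ almost everywhere. The functions $\varphi\circ f^{(j)}$ converge to $\varphi\circ f$ in $L^2$ and are bounded in $H^s$ by Lemma \ref{lem:comp}. They therefore converge weakly in $H^s$, and the left-hand side of \eqref{eq:chain} converges. The last integral in \eqref{eq:chain} converges by \eqref{eq:sobolev}, since $f^{(j)}\to f$ uniformly and $\Lambda m$ is bounded and continuous. Fatou's lemma applies to the remaining term.
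\end{proof}

Now let $1<s\le3/2$. We fix a \emph{finite} window $S$ and a point $t\in T$, and for $\lambda>0$ we consider
\begin{equation}\label{eq:J}
J(\lambda):=\min_{a\in\R^S}\ \frac12\Bigl\|\Pi_Sk_t-\sum_{x\in S}a_xk_x\Bigr\|^2+\lambda|a|_1 .
\end{equation}
Let $a=a(\lambda)$ be the minimizer and put $v:=k_t-\sum_xa_xk_x$, so that $J(\lambda)=\frac12\|\Pi_Sv\|^2+\lambda|a|_1$. The constants below do not depend on $S$, $t$ or $\lambda$.

\begin{lemma}\label{lem:test}
We have $|v|\le\lambda$ on $S$, $\|v\|\le C$, and $|v(y)|\le Ce^{-|y|/2}$ on $\R^d$. If $\varphi$ is as in Lemma \ref{lem:chain}, is odd, and satisfies $|\varphi(x)|\le C_0|x|^\alpha$ for some $\alpha>0$, then
\begin{equation}\label{eq:test}
\cE(v,\varphi\circ v)+\varphi(\lambda)\,|a|_1\le C(C_0,\alpha).
\end{equation}
\end{lemma}

\begin{proof}
The derivative of the quadratic term in \eqref{eq:J} with respect to $a_x$ is $-v(x)$. Optimality thus means that $|v(x)|\le\lambda$ for $x\in S$, with $v(x)=\lambda\sgn a_x$ if $a_x\ne0$. Comparison with $a=0$ gives $\|\Pi_Sv\|\le\|\Pi_Sk_t\|$, and hence $\|v\|\le\|k_t\|$. In particular $|v|\le k(0)$. Let $\chi\in C_c^\infty$ equal one on $T$. Since $v\in H(T)$, we have $v(y)=\langle v,\chi k_y\rangle$, and $\|\chi k_y\|\le Ce^{-|y|/2}$ for large $|y|$. This proves the decay.

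By the reproducing property and the optimality condition,
\[
\langle v,\varphi\circ v\rangle=\varphi(v(t))-\sum_{x\in S}a_x\varphi(v(x))=\varphi(v(t))-\varphi(\lambda)|a|_1 .
\]
Furthermore $0\le(1+|\xi|^2)^s-|\xi|^{2s}\le s(1+|\xi|^2)^{s-1}\le s(1+|\xi|^2)^{s/2}$, so that
\[
|\langle v,\varphi\circ v\rangle-\cE(v,\varphi\circ v)|\le s\,\|v\|\,\|\varphi\circ v\|_{L^2}.
\]
Both $|\varphi(v(t))|$ and $\|\varphi\circ v\|_{L^2}$ are bounded in terms of $C_0$ and $\alpha$, by the decay of $v$.
\end{proof}

\begin{lemma}\label{lem:sub}
If $1<s<3/2$, then $J(\lambda)\le C\lambda^{3-2s}$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Here $0<\sigma<1$. Let $\rho\in C_c^\infty(\R)$ be an even probability density and $m:=|\cdot|^{\sigma-1}*\rho$. The Fourier transform of $|x|^{\sigma-1}$ is a positive multiple of $|\xi|^{-\sigma}$, so $\Lambda m$ is a positive multiple of $\rho$. Lemma \ref{lem:chain} now gives $\cE(v,\varphi\circ v)\ge0$. The function $\varphi$ is odd and $|\varphi(x)|\le2|x|^\sigma/\sigma$ for every choice of $\rho$. Hence \eqref{eq:test} yields $\varphi(\lambda)|a|_1\le C$. As $\rho$ concentrates at the origin, $\varphi(\lambda)\to\lambda^\sigma/\sigma$, and we obtain
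\[
|a(\lambda)|_1\le C\lambda^{-\sigma}.
\]
As a minimum of affine functions, $J$ is concave, and $|a(\lambda)|_1$ is a supergradient at $\lambda$. Also $J(0+)=0$, because $\Pi_Sk_t$ is a linear combination of the $k_x$, $x\in S$. Therefore $J(\lambda)=\int_0^\lambda|a(\tau)|_1\dd\tau\le C\lambda^{1-\sigma}$.
\end{proof}

At $s=3/2$ the same method gives $|a(\lambda)|_1\le C/(\lambda\log(1/\lambda))$, which is not integrable at zero. We therefore keep the two terms on the right of \eqref{eq:chain} and use them to estimate $\|\Pi_Sv\|$ directly.

\begin{lemma}\label{lem:crit}
If $s=3/2$, then $J(\lambda)\le C/\log(1/\lambda)$ for $0<\lambda\le1/e$.
\end{lemma}

\begin{proof}
Put $L:=\log(1/\lambda)\ge1$. For $0<b<1$ let
\[
m_b(x):=\int_b^1\frac{\tau}{x^2+\tau^2}\dd\tau=\frac12\log\frac{x^2+1}{x^2+b^2},
\]
and let $\varphi_b$ and $D_b$ be the associated functions in Lemma \ref{lem:chain}. Since $\sigma=1$, the operator $\Lambda$ acts on the Poisson kernel $\tau/(x^2+\tau^2)$ as $-\partial_\tau$. Thus
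\[
\Lambda m_b(x)=\frac b{x^2+b^2}-\frac1{x^2+1}.
\]
Moreover $m_b(x)\le C|x|^{-1/2}$, and so $|\varphi_b(x)|\le C|x|^{1/2}$, uniformly in $b$. We insert Lemma \ref{lem:chain} into \eqref{eq:test}. The contribution of $1/(x^2+1)$ is bounded by \eqref{eq:sobolev}, and we arrive at
\begin{equation}\label{eq:three}
\int D_b(\ell_hv,v_h)\dd\pi+\int|\nabla v|^3\frac b{v^2+b^2}\dd y+\varphi_b(\lambda)|a|_1\le C .
\end{equation}
All three terms are non-negative. Put $z:=\max\{|\ell_hv|,|v_h|\}$. Since $m_\lambda(x)$ decreases in $|x|$, Taylor's formula gives $D_\lambda(\ell_hv,v_h)\ge\frac12m_\lambda(z)|R_hv|^2$. Likewise $\varphi_\lambda(\lambda)\ge\lambda m_\lambda(\lambda)\ge\lambda L/2$. Hence \eqref{eq:three} implies
\begin{equation}\label{eq:conseq}
\int m_\lambda(z)|R_hv|^2\dd\pi\le C,\qquad \int_{\{|v|\le b\}}|\nabla v|^3\dd y\le Cb,\qquad \lambda|a|_1\le \frac CL .
\end{equation}
By \eqref{eq:sobolev}, the middle estimate is also valid for $b\ge1$.

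It remains to show $\|\Pi_Sv\|^2\le C/L$. Write $\bar x:=\max\{|x|,\lambda\}$ and define $\psi$ by $\psi(0)=0$ and
\[
\psi'(x):=\max\{0,\log(1/\bar x)\}.
\]
Then $\psi(x)=Lx$ for $|x|\le\lambda$. Thus $\psi\circ v=Lv$ on $S$, which gives $L\|\Pi_Sv\|\le\|\psi\circ v\|$. It suffices to prove $\|\psi\circ v\|^2\le CL$. Since $|\psi(x)|\le C|x|^{1/2}$, the decay of $v$ gives $\|\psi\circ v\|_{L^2}\le C$. We now bound the two integrals in Lemma \ref{lem:comp}, using that $\psi'(x)$ is a $1$-Lipschitz function of $\log|x|$.

For the first integral, consider the interval with endpoints $\ell_hv$ and $v_h$. It lies in $[-z,z]$ and has $z$ or $-z$ as an endpoint, so the mean of $\log(z/|x|)$ over it is at most $2$. The mean of $\psi'$ over it is therefore at most $\psi'(z)+2\le m_\lambda(z)+3$. This mean is also at most $L$. By \eqref{eq:conseq} and \eqref{eq:taylornorm},
\[
\int|\psi(v_h)-\psi(\ell_hv)|^2\dd\pi\le L\int\bigl(m_\lambda(z)+3\bigr)|R_hv|^2\dd\pi\le CL .
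\]

For the second integral, put $R(\tau):=\psi(x+\tau)-\psi(x)-\tau\psi'(x)$. If $|\tau|\le\bar x/2$, then $|\psi''|\le2/\bar x$ almost everywhere between $x$ and $x+\tau$, and so $|R(\tau)|\le\tau^2/\bar x$. If $|\tau|>\bar x/2$, then
\[
|R(\tau)|\le\int_{-3|\tau|}^{3|\tau|}\bigl|\log(|x'|/\bar x)\bigr|\dd x'\le C|\tau|\log(2+|\tau|/\bar x).
\]
Integrating $R(\tau)^2\tau^{-4}$ gives $\rho_\psi(x)\le C/\bar x$. As $v$ is bounded, $\R^d$ is covered by $\{|v|\le\lambda\}$ and at most $CL$ sets $\{2^{j-1}\lambda<|v|\le2^j\lambda\}$ with $j\ge1$. By the middle estimate in \eqref{eq:conseq}, each of these sets contributes at most $C$ to $\int|\nabla v|^3\rho_\psi(v)\dd y$. This integral is thus at most $CL$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modulus}]
Let $f\in H(S)$ be the extension of $w$ of least norm. Then $\|f\|\le1$ and $M_Ww=f|_T$. Put $\eps:=\|w\|_F$. The bound $|f|^2\le k(0)$ settles the case $s>3/2$.

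Let $s\le1$, so that $d=1$. Truncating a function at the levels $\pm\eps$ does not increase its norm. This is clear for $s=1$. For $s<1$ it follows from
\[
(1+\xi^2)^s=1+\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-\tau\xi^2})\,e^{-\tau}\tau^{-1-s}\dd\tau,
\]
because $\int(1-e^{-\tau\xi^2})|\hat f|^2\dd\xi$ is the integral of $\frac12|f(x)-f(y)|^2$ against a heat kernel. The truncation of $f$ agrees with $f$ on $S$, so by minimality it equals $f$. Hence $|f|\le\eps$.

Let $1<s\le3/2$. We may assume $\eps\le1/e$. For a finite set $S'\subseteq S$ and $t\in T$, problem \eqref{eq:J} on $S'$ gives
\[
|(\Pi_{S'}f)(t)|=\Bigl|\langle f,\Pi_{S'}v\rangle+\sum_{x\in S'}a_xf(x)\Bigr|\le\sqrt{2J(\lambda)}+\frac{\eps J(\lambda)}{\lambda}.
\]
For $s<3/2$ take $\lambda:=\eps^{2/(2s-1)}$. By Lemma \ref{lem:sub}, both terms are at most $C\eps^\theta$. For $s=3/2$ take $\lambda:=\eps$. By Lemma \ref{lem:crit}, both terms are at most $C(\log(1/\eps))^{-1/2}$. Finally, let $S'$ increase to a dense subset of $S$. Then $\Pi_{S'}f\to f$ in $H^s$, and the claim follows.
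\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Assume $e_n>0$, and let $t$ attain the second maximum in \eqref{eq:errors}. The function $f:=e_n^{-1/2}(\Pi_S-\Pi_n)k_t$ lies in $H(S)$ and satisfies $\|f\|=1$, $\Pi_nf=0$ and $f(t)=\sqrt{e_n}$. For $x\in S$ we have $|f(x)|=|\langle f,(I-\Pi_n)k_x\rangle|\le\sqrt{p_n}$. Now apply Theorem \ref{thm:modulus} to $w:=f|_S$.
\end{proof}

We turn to the lower bounds, where $s>d/2$ is arbitrary. Fix a closed cube $Q_0$ in the interior of $T$ and a closed cube $Q$ in the interior of $Q_0$. From now on all windows lie in $Q_0$. The next lemma allows us to detect the error with smooth test functions.

\begin{lemma}\label{lem:repr}
For every $u\in C_c^\infty(\R^d)$ there is an $\eta\in L^2(T)$ with $k*\eta=u$ on $Q_0$. Consequently, for every window $S\subseteq Q_0$ and all measurements,
\begin{equation}\label{eq:detect}
\|\Pi_Su\|-\|\Pi_nu\|\le\|\eta\|_{L^1}\sqrt{e_n}.
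\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta$ range over the elements of $H^{-2s}(\R^d)$ supported in $Q_0$. We have $\|\zeta\|_{H^{-2s}}=\|k*\zeta\|_{L^2(\R^d)}$. Choose a smooth $\chi$ that is supported in the interior of $T$ and equals one near $Q_0$. For $y\notin T$ we have $(k*\zeta)(y)=\zeta(\chi k_y)$ and $\|\chi k_y\|_{H^{2s}}\le Ce^{-|y|/2}$. Thus $\zeta\mapsto k*\zeta$ is a Hilbert--Schmidt operator into $L^2(\R^d\setminus T)$.

The same map into $L^2(T)$ is injective. Indeed, suppose $k*\zeta=0$ on $T$. For every sufficiently fine mollification $\tilde\zeta$ of $\zeta$, the function $k*\tilde\zeta$ vanishes on the support of $\tilde\zeta$. Hence $\|k*\tilde\zeta\|^2=\int\tilde\zeta\,(k*\tilde\zeta)\dd y=0$, and $\zeta=0$.

These two facts imply $\|\zeta\|_{H^{-2s}}\le C\|k*\zeta\|_{L^2(T)}$. Otherwise there would be unit vectors $\zeta_j$ with $k*\zeta_j\to0$ in $L^2(T)$. By injectivity they tend to zero weakly, and by compactness $k*\zeta_j\to0$ in $L^2(\R^d)$, a contradiction. The functional $(k*\zeta)|_T\mapsto\zeta(u)$ is therefore bounded and is represented by some $\eta\in L^2(T)$. The choice $\zeta=\delta_x$ gives $(k*\eta)(x)=u(x)$ for $x\in Q_0$.

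Finally, $(\Pi_S-\Pi_n)u=\int_T(\Pi_S-\Pi_n)k_t\,\eta(t)\dd t$, and \eqref{eq:detect} follows from \eqref{eq:errors}.
\end{proof}

Fix a smooth function $\phi$ with $\phi(0)=1$, supported in the open ball of radius $1/2$ around the origin. Write $\phi_{x,q}:=\phi((\cdot-x)/q)$.

\begin{lemma}\label{lem:bumps}
If the points of a finite set $A$ have mutual distances at least $q\in(0,1]$, then
\begin{equation}\label{eq:bumps}
\Bigl\|\sum_{x\in A}b_x\phi_{x,q}\Bigr\|^2\le Cq^{-2\nu}\sum_{x\in A}b_x^2,\qquad b\in\R^A .
\end{equation}
If $S\supseteq Q$, then arbitrary measurements satisfy
\begin{equation}\label{eq:plower}
p_j\ge cn^{-2\nu/d},\qquad 0\le j\le n,\ n\geq 1 .
\end{equation}
\end{lemma}

\begin{proof}
The bumps have disjoint supports. For each integer $N\ge0$, the squared $H^N$-norm of their sum is thus at most $C_Nq^{d-2N}\sum b_x^2$. Interpolation between $N=0$ and some $N\ge s$ gives \eqref{eq:bumps}.

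Now take $2n$ points $A\subset Q$ with separation $q\asymp n^{-1/d}$. Pairing with the function in \eqref{eq:bumps} shows $\|\sum b_xk_x\|^2\ge cq^{2\nu}\sum b_x^2$. There are $n$ orthonormal vectors $b\in\R^A$ with $\Pi_j\sum b_xk_x=0$. Estimating the Hilbert--Schmidt norm of $b\mapsto(I-\Pi_j)\sum b_xk_x$ with these vectors, we get
\[
2n\,p_j\ge\sum_{x\in A}\|(I-\Pi_j)k_x\|^2\ge c\,n\,q^{2\nu}.\qedhere
\]
\end{proof}

Let $U$ be an open cube whose closure lies in $Q_0\setminus Q$, and use coordinates in which $U=(-2r,2r)^d$. Choose $u\in C_c^\infty(U)$ with $u(x)=x_1$ on $[-r,r]^d$. For $0<\lambda\le\min\{r,1/e\}$ we define the \emph{double layer} $S_\lambda$ and the number $\kappa(\lambda)$ by
\[
S_\lambda:=\{0,\lambda\}\times[-r,r]^{d-1},\qquad
\kappa(\lambda):=\begin{cases}\lambda^{2s-3},&s<3/2,\\ \log(1/\lambda),&s=3/2,\\ 1,&s>3/2.\end{cases}
\]
Constants with index $U$ may also depend on $U$ and $u$.

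\begin{lemma}\label{lem:layer}
If $S\supseteq S_\lambda$, then $\|\Pi_Su\|^2\ge c_U/\kappa(\lambda)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the product of $\delta_\lambda-\delta_0$ with the uniform distribution on $[-r,r]^{d-1}$, the second factor being absent if $d=1$. Then $k*\zeta\in H(S)$ and $\langle u,k*\zeta\rangle=\lambda$. Plancherel's theorem in the last $d-1$ variables gives
\[
\|k*\zeta\|^2\le C_U\int_\R\min\{1,\lambda^2\xi_1^2\}\,(1+\xi_1^2)^{-s}\dd\xi_1\le C_U\lambda^2\kappa(\lambda).
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The cube $Q$ keeps $p_n$ large, and this prevents the greedy algorithm from resolving a thin double layer.

\begin{lemma}\label{lem:points}
Let $\gamma\in(0,1]$. Put $\tilde r_n:=n^{-\min\{2\nu,\,3-2s\}/d}$ if $s<3/2$, and $\tilde r_n:=r_n$ otherwise. For every $n\ge2$ there is a $\lambda=\lambda(U,n)$ with the following property. If $Q\subseteq S\subseteq Q_0$ and $S\cap U=S_\lambda$, then every weak $P$-greedy sequence of point evaluations satisfies $e_n\ge c_U\tilde r_n$.
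\end{lemma}

\begin{proof}
Let $x_0,\dots,x_{n-1}$ be the selected points. For $i<j<n$, the greedy condition and \eqref{eq:plower} give
\[
\|k_{x_j}-k_{x_i}\|\ge\|(I-\Pi_j)k_{x_j}\|\ge cn^{-\nu/d}.
\]
By \eqref{eq:holder} the points have mutual distances at least $q:=cn^{-\nu/(\nu'd)}\le1$. Here we take $\nu':=\nu$ if $s<3/2$, which is allowed since then $\nu<1$, and $\nu':=\min\{\nu,1/2\}$ otherwise. The number $q$ does not depend on $\lambda$.

At most $Cq^{1-d}$ of the points lie in $S_\lambda$. At these $|u|\le\lambda$, and at the others $u=0$. Interpolating these values by bumps and using \eqref{eq:bumps}, we obtain
\[
\|\Pi_nu\|^2\le C\lambda^2q^{1-d-2\nu}=C\lambda^2q^{1-2s}.
\]
If $\lambda^2\kappa(\lambda)q^{1-2s}$ is below a sufficiently small constant depending on $U$, then Lemma \ref{lem:layer} gives $\|\Pi_nu\|\le\frac12\|\Pi_Su\|$, and \eqref{eq:detect} gives $e_n\ge c_U/\kappa(\lambda)$.

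For $s<3/2$ this condition holds if $\lambda$ is a small multiple of $q\asymp n^{-1/d}$. Then $e_n\ge c_Un^{-(3-2s)/d}$, and in addition $e_n\ge p_n\ge cn^{-2\nu/d}$. For $s\ge3/2$ we have $\lambda^2\kappa(\lambda)\le\lambda$, so a small multiple of $q^{2s}$ will do. In this case $1/\kappa(\lambda)\ge c_Ur_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
In each of the four cases one checks that $r_n\asymp\omega(n^{-2\nu/d})$. The upper bound thus follows from Theorem \ref{thm:transfer} and \eqref{eq:pn}. Unless $d=2$ and $\nu<1/2$, we have $\tilde r_n=r_n$, and Lemma \ref{lem:points} with $S=Q\cup S_\lambda$ gives the lower bound. In the remaining case that lemma gives the bound stated in Remark \ref{rem:gap}.

It remains to treat $d=2$, $\nu<1/2$ and $\gamma<1$. Fix $U$ and put $\beta:=(1-\gamma)/3$. Let $z\in Q_0$ have distance $q:=c_3n^{-1/2}$ from $Q$, and let $z'$ be the nearest point of $Q$. We use the window
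\[
S:=Q\cup S_\lambda\cup\{z\}.
\]
By \eqref{eq:holder} and \eqref{eq:plower}, we can choose $c_3>0$ so small that $\phi_{z,q}$ vanishes on $U$ and that $\|k_z-k_{z'}\|\le\beta\sqrt{p_j}$ for all $j\le n$, whatever the measurements. The function
\[
\tilde u:=u+(\lambda/\beta)\,\phi_{z,q}
\]
satisfies $\tilde u(z)=\lambda/\beta$, and $|\tilde u|\le\lambda$ on $S\setminus\{z\}$.

For $j=0,\dots,n-1$ in turn, let $x_j$ maximize $\|(I-\Pi_j)k_x\|$ over $x\in S\setminus\{z\}$. This maximum is at least $(1-\beta)\sqrt{p_j}$, by the choice of $c_3$. Put
\[
f_j':=(1-\beta)\Bigl(\delta_{x_j}-\frac{\tilde u(x_j)}{\tilde u(z)}\,\delta_z\Bigr).
\]
Then $\|f_j'\|_{F'}\le(1-\beta)(1+\beta)\le1$ and
\[
\|(I-\Pi_j)(k*f_j')\|\ge(1-\beta)(1-2\beta)\sqrt{p_j}\ge\gamma\sqrt{p_j}.
\]
These measurements therefore begin a weak $P$-greedy sequence. All of them annihilate $\tilde u$. Hence $\Pi_n\tilde u=0$, and \eqref{eq:bumps} gives
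\[
\|\Pi_nu\|^2\le\|u-\tilde u\|^2\le C\lambda^2q^{-2\nu}\le C\lambda^2n^{\nu}.
\]
On the other hand, $\|\Pi_Su\|^2\ge c\lambda^{1-2\nu}$ by Lemma \ref{lem:layer}. Choose $\lambda$ such that $\lambda^{1+2\nu}$ is a small multiple of $n^{-\nu}$. Then \eqref{eq:detect} yields $e_n\ge c\lambda^{1-2\nu}\asymp r_n$.
\end{proof}

For the last two proofs, choose pairwise disjoint cubes $U_1,U_2,\dots$ as above that shrink to a boundary point of $Q$. Let $u_j$ and $S_\lambda^{(j)}$ be their test functions and double layers. For any admissible numbers $\lambda_j$, the set
\begin{equation}\label{eq:window}
S:=Q\cup\bigcup_{j\ge1}S^{(j)}_{\lambda_j}
\end{equation}
is a window in $Q_0$ with $S\cap U_j=S^{(j)}_{\lambda_j}$.

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
\emph{i)} Take $\gamma=1/2$ and the smallest $n\ge2$ for which the right-hand side of \eqref{eq:pn} is at most $\eps$. Then $r_n\asymp\omega(\eps)$, and Theorem \ref{thm:greedy} provides the window and the measurements. A better modulus in Theorem \ref{thm:modulus} would carry over to Theorem \ref{thm:transfer} by the proof of the latter.

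\emph{ii)} Let $S$ be as in \eqref{eq:window}, and let $\eta_j$ represent $u_j$ as in Lemma \ref{lem:repr}. The function $w_j:=u_j|_S$ satisfies $\|w_j\|_F=\lambda_j$, while Lemma \ref{lem:layer} gives
\[
\frac{c_{U_j}}{\kappa(\lambda_j)}\le\|\Pi_Su_j\|^2=\langle\Pi_Su_j,k*\eta_j\rangle\le\|\eta_j\|_{L^1}\|M_Ww_j\|_E .
\]
For $s>1$ we have $\lambda\kappa(\lambda)\to0$ as $\lambda\to0$. We can thus choose the $\lambda_j$ so that $\|M_Ww_j\|_E\ge j\|w_j\|_F$ for all $j$. Then $M_W$ has no bounded extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Let $c_{U_j}$ be the constants from Lemma \ref{lem:points}. Choose $2\le n_1<n_2<\dots$ with $c_{U_j}r_{n_j}\ge j\,b_{n_j}$, and take $\lambda_j:=\lambda(U_j,n_j)$ in \eqref{eq:window}. The lemma applies to this window for every $j$ and gives $e_{n_j}\ge j\,b_{n_j}$.
\end{proof}

\section{Additional Examples}\label{sec:additional}

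The proofs of Theorem \ref{thm:transfer} and of \eqref{eq:detect} use only that $\Pi_n$ projects onto a closed subspace of $H(S)$. They therefore also describe the effect of moving the observation sites.

\begin{example}
Consider the exponential covariance in the plane, as in Example \ref{ex:exp}. Let $S$ and $S'$ be windows at Hausdorff distance at most $h$. We apply the proof of Theorem \ref{thm:transfer} to the window $S\cup S'$ and to each of the subspaces $H(S)$ and $H(S')$. With \eqref{eq:holder} and the triangle inequality, this gives
\[
\bigl\|\cov(X\mid X|_S)-\cov(X\mid X|_{S'})\bigr\|_{E'\to E}\le\frac{C}{\log(2+1/h)},
\]
regardless of the number and arrangement of the sites. This order is attained as $h\to0$. Indeed, take the double layer $S=S_h$ and its half $S'=\{0\}\times[-r,r]$. Then $\Pi_{S'}u=0$, so \eqref{eq:detect} and Lemma \ref{lem:layer} bound the left-hand side from below by $c/\log(1/h)$.
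\end{example}

The last example isolates the analytic fact behind Lemma \ref{lem:sub}.

\begin{example}
The proof of \eqref{eq:chain} for smooth functions does not use $s>d/2$. Let $d$ be arbitrary and $1<s<3/2$. Taking $m$ as in Lemma \ref{lem:sub} and letting $\rho$ concentrate at the origin, we obtain by dominated convergence
\[
\int_{\R^d}\bigl((-\Delta)^sf\bigr)\,|f|^{2s-2}\sgn f\dd y\ge0,\qquad f\in C_c^\infty(\R^d).
\]
Thus $(-\Delta)^s$ is accretive on real test functions in $L^{2s-1}$, although its order exceeds two. As $s\downarrow1$ this becomes the accretivity of $-\Delta$ in $L^1$, which is dual to the maximum principle. As $s\uparrow3/2$ it degenerates into positivity in $L^2$, and the exponent $\theta$ tends to zero.
\end{example}

\end{document}
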